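# Learning Quantum States with Decaying Correlations or an Area Law from Few Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning a quantum state on $n$ lattice sites to within $\varepsilon n$ in the quantum Wasserstein distance. Rouzé and Stilck França showed that polylogarithmically many copies suffice for Gibbs states that satisfy a transportation cost inequality. They conjectured that exponential decay of correlations is enough, and singled out gapped ground states in one dimension. First, we prove the conjecture, for fixed $\varepsilon$, for all states on the line and for all planar states with an area law. The number of copies is independent of $n$, and it is polynomial in $1/\varepsilon$ for gapped chains. Second, we show that on the line no decay is needed: every state with bounded mutual information across cuts can be learned in polynomial time from $O(\log n)$ copies. Finally, we prove that general mixed states with decaying correlations require $2^{\Omega(1/\varepsilon)}$ copies, and that an area law alone does not suffice in the plane.

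## 1 Introduction

State tomography is the quantum counterpart of distribution learning, and is the basic tool for characterizing quantum devices and many-body systems. In trace distance its cost grows linearly in the number of sites $n$ even for product states. The quantum Wasserstein distance [2] instead measures how many sites must be changed to turn one state into another. It controls every Lipschitz observable, however nonlocal.

Our question is which states can be learned in this distance from a polylogarithmic number of copies. Rouzé and Stilck França [1] obtained such a bound for Gibbs states with a transportation cost inequality and for outputs of shallow circuits. Onorati et al. [3] extended it to Gibbs states with decaying correlations that are commuting or approximately Markov. Tomography of matrix product states [4] uses $\mathrm{poly}(n)$ copies. Classical shadows [5] apply to all states, but control only few-body observables and a correspondingly weaker distance [6]. It was conjectured in [1] that the few-copy guarantee extends to states with exponential decay of correlations, and ground states of gapped Hamiltonians were left open even in one dimension. To our knowledge these questions have remained open.

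The natural approach is to cut the lattice into large blocks separated by thin corridors and to learn each block separately. The obstacle is data hiding [7]. Decay of correlations decouples a block from its surroundings in trace norm only up to a factor exponential in the size of the block, which a thin corridor cannot offset.

Firstly, we overcome this by making the corridors *wider* than the blocks and filling them recursively with smaller blocks. A number of copies independent of $n$ then suffices for every state on the line with decaying correlations, and for every such state in the plane with an area law (Theorem 1). For gapped chains, $\mathrm{poly}(1/\varepsilon)$ copies suffice (Theorem 2).

Secondly, we remove the decay assumption on the line. We show that an area-law state is close to a mixture of block-product states, indexed by the outcomes of measuring a small fraction of its sites. This yields a learner with $O(\log n)$ copies for states with arbitrary long-range order, including all matrix product states of bounded bond dimension (Theorem 3).

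Finally, we prove lower bounds (Theorem 4). They show in particular that the conjecture is false for general mixed states if one also demands the polynomial dependence on $1/\varepsilon$ obtained in [1]. We do not settle the conjecture in dimension three or more, or in the plane without an area law.

**Notation.** The lattice is $[m]^D$, with $n=m^D$ sites of local dimension $d$ and the $\ell_\infty$ distance. The marginal of $\rho$ on $B$ is $\rho_B$. We write $S$, $H$ and $I$ for von Neumann entropy, Shannon entropy and mutual information, in nats, and $\mathrm{TV}$ for total variation distance. For an interval $T$ of the line, possibly an empty one at a cut, $\Phi(T)$ is the mutual information between everything to its left and everything to its right. By data processing, $\Phi$ does not increase when $T$ grows. Throughout, $\varepsilon\le1/4$ and $O(\varepsilon)$ hides an absolute constant.

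## 2 Preliminaries and problem statement

### 2.1 Measurement model

The learner receives $N$ copies of $\rho$ and outputs a description of a state $\hat\rho$. Except in Theorem 2, it measures every site of every copy with one fixed informationally complete measurement $\{E_y\}_{y\in\Sigma}$, such as a random Pauli measurement.

Fix Hermitian $F_y$ with $X=\sum_y\mathrm{tr}(E_yX)F_y$ for all single-site $X$, and let $\kappa=\max_y\|F_y\|_1$. Taking tensor products, every operator $X$ on $B$ and a further system satisfies
$$\|X\|_1\le\kappa^{|B|}\sum_{y\in\Sigma^B}\|\mathrm{tr}_B(E_yX)\|_1.\tag{1}$$
*Tomography of $B$* returns a state nearest in trace norm to $\sum_y\hat p(y)F_y$, where $\hat p$ is the empirical outcome distribution on $B$. Its error is at most $2\kappa^{|B|}\|\hat p-p\|_1$, and $\mathbb E\|\hat p-p\|_1\le\sqrt{|\Sigma|^{|B|}/N}$.

### 2.2 Structural assumptions

Let $\mathrm{Cor}(A:B)$ be the supremum of $|\mathrm{tr}[(\rho_{AB}-\rho_A\otimes\rho_B)(X\otimes Y)]|$ over $\|X\|,\|Y\|\le1$. Each theorem uses only some of the following assumptions. Their constants are known to the learner, with $c_0,\alpha,\beta\ge1$.

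**Assumption 1 (Decay of correlations).** $\mathrm{Cor}(A:B)\le c_0|A|e^{-\mathrm{dist}(A,B)/\xi}$ for all disjoint $A,B$.

This holds for the unique ground state of any gapped local Hamiltonian [8].

**Assumption 2 (Planar area law).** $D=2$, and $S(\rho_B)\le\alpha\ell$ for every square $B$ of side $\ell$.

**Assumption 3 (Area law on the line).** $D=1$, and $I([1,t]:(t,n])\le\beta$ for every $t$.

Assumption 3 holds for matrix product states of bounded bond dimension and for Gibbs states of local Hamiltonians at any fixed temperature [9]. It requires neither translation invariance nor any decay.

### 2.3 Wasserstein distance

**Definition 1 [2].** For traceless Hermitian $X$, let $\|X\|_{W_1}$ be the minimum of $\frac12\sum_i\|X_i\|_1$ over decompositions $X=\sum_iX_i$ into Hermitian operators with $\mathrm{tr}_iX_i=0$. Put $\mathsf W(\rho,\sigma)=\|\rho-\sigma\|_{W_1}/n$.

A learner has *accuracy $\varepsilon$* if $\mathbb E\,\mathsf W(\rho,\hat\rho)\le\varepsilon$.

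**Lemma 1 [2].** $\|\cdot\|_{W_1}$ is a norm, and $\mathsf W\le1$. If $\mathrm{tr}_BX=0$, then $\|X\|_{W_1}\le|B|\,\|X\|_1$. The distance $\mathsf W$ does not increase under products of single-site channels. For diagonal states it is the least expected fraction of disagreeing coordinates under a coupling.

Thus resetting a set $B$ to the maximally mixed state costs at most $2|B|/n$. Also, for products over a partition into blocks,
$$n\,\mathsf W\Big(\bigotimes_B\sigma_B,\bigotimes_B\tau_B\Big)\le\sum_B|B|\,\|\sigma_B-\tau_B\|_1.\tag{2}$$

## 3 Learning algorithms

### 3.1 Carpet tomography

We first show that a cube decouples across a corridor proportional to its side.

**Lemma 2.** Suppose Assumption 1 holds, together with Assumption 2 if $D=2$. Let $h=\lceil\xi(2\log d+2)\rceil$ if $D=1$, and $h=\lceil\xi(2\alpha/\varepsilon^2+3)\rceil$ if $D=2$. If $B$ is a cube of side $\ell\ge\ell_0:=\lceil\log(c_0/\varepsilon)\rceil$ and $\mathrm{dist}(B,A)\ge h\ell$, then
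$$\|\rho_{BA}-\rho_B\otimes\rho_A\|_1\le5\varepsilon.$$

Put $s=2h+1$, $J=\lceil s^D\log(1/\varepsilon)\rceil$ and $\ell_*=\ell_0s^J$. Tile the lattice by cells of side $\ell_*$, ignoring incomplete cells. Divide each cell into $s^D$ equal subcells, *select* the central one, and recurse in all the others, for $J$ levels. If $m\le\ell_*/\varepsilon$, select the whole lattice instead. The algorithm performs tomography of each selected cube and outputs the product of the estimates, with the remaining sites maximally mixed.

The selected cubes are the holes of a Cantor set or a Sierpiński carpet. Packings at many scales are used in ergodic theory [10], and recursive hole punching appears in the study of holographic codes [11].

**Theorem 1.** Suppose that $D=1$ and Assumption 1 holds, or that Assumptions 1 and 2 hold. Then carpet tomography achieves accuracy $\varepsilon$ with $N$ independent of $n$, in time linear in $n$. One can take $N=\exp(\varepsilon^{-O(1)})$ on the line and $N=\exp\exp(\varepsilon^{-O(1)})$ in the plane. The implied constants depend only on $d,c_0,\xi,\alpha$.

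Theorem 1 needs no Hamiltonian and allows mixed states. In Section 4 we show that, at this generality, the dependence on $1/\varepsilon$ must be exponential.

### 3.2 Gapped chains

For ground states, the marginal on each selected interval has a short description. We can therefore replace tomography by hypothesis selection.

**Theorem 2.** Let $\rho$ be the unique ground state of an unknown nearest-neighbor Hamiltonian on the line, with terms of norm at most one and spectral gap at least $g>0$. Then accuracy $\varepsilon$ is achievable with $N=\varepsilon^{-O(1)}$ copies, where the exponent depends only on $d$ and $g$. Each measurement acts jointly on the copies of one interval of length $\varepsilon^{-O(1)}$.

This answers the question of [1] on gapped chains, with no dependence on $n$.

### 3.3 From an area-law state to a classical sequence

Without decay, $\rho$ need not be close to a block product. Nor do geometrically local marginals determine it. For example, the symmetric binary Markov chains with flip probabilities $0$ and $n^{-1/2}$ nearly agree on bounded windows, but their distance tends to $1/2$. We show that all such long-range structure is effectively classical.

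Divide the line into windows of equal length. In each window, choose a set of *measured sites* and some blocks, disjoint from them and from each other. Let $X_t$ be the outcome on the measured sites of window $t$, and let $P$ be the law of $(X_t)_t$. Let $\sigma_t^x$ be the product, over the blocks of window $t$, of their conditional states given $X_t=x$, with the other sites maximally mixed. For a distribution $Q$, define
$$\mathcal R(Q)=\sum_xQ(x)\bigotimes_t\sigma_t^{x_t}.$$

**Proposition 1.** There is $w_*=w_*(d,\beta,\varepsilon)$ with the following property. If $w_*$ divides $n$, there is a random choice of windows of length at most $w_*$, measured sites and blocks, not depending on $\rho$, such that $\mathbb E\,\mathsf W(\rho,\mathcal R(P))=O(\varepsilon)$ under Assumption 3.

Decoupling a state by measuring a few random subsystems is a technique from [12, 13]. The sequence $P$ again satisfies $\Phi\le\beta$, and it remains to learn it.

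### 3.4 Recursive pinning

In this subsection, until Theorem 3, $X\sim P$ is a classical sequence of length $n$ with $\Phi\le\beta$. Define
$$\Delta(A;B\mid C)=\mathbb E\,\mathrm{TV}(P_{A|B,C},P_{A|C}),$$
and set
$$\mu=\tfrac12e^{-(\beta+1)/\varepsilon},\quad\theta=\varepsilon\mu,\quad R=\lfloor\beta/\theta^2\rfloor+1,\quad\zeta=\varepsilon/R,\quad G=\lceil1/\zeta\rceil.$$
Choose $k_0$ and an even $K$ with $\beta(k_0^{-1/2}+4/K)\le\zeta^2$.

The algorithm maintains a list of *items*. Item $i$ has a *territory* $T_i\subseteq[n]$, lying entirely to the left of $T_{i+1}$, and a *value* $U_i=X_{S_i}$ with $S_i\subseteq T_i$. Initially $S_i=T_i=\{i\}$. For a run $J$ of consecutive items, let $p$ be the distribution on $J$ with $p_i\propto|T_i|$.

**Pins.** Let $q$ bound the number of possible values of an item in the current round. Take the least $k_1$ with $\lambda:=\sum_{k=k_0}^{k_1}1/k\ge q^3/\zeta^4$. To *pin* $J$, draw $k\in[k_0,k_1]$ with probability $1/(\lambda k)$, and then draw $k$ items independently from $p$. Their values form the *summary* $Z_J$.

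**Contexts.** Order $J$ by decreasing $p_i$, and write $\prec$ for this order. Insert the items in this order into *cells*, which are runs partitioning $J$. Initially $J$ is the only cell. When a cell holds $K$ inserted items, split it into two cells holding $K/2$ each. The *context* $C_i$ consists of the items already in the cell that receives $i$.

**Test.** With $i\sim p$ independent of the pins, put
$$V(J)=\mathbb E\big(\Delta(U_i;U_{C_i}\mid Z_J)-\theta\big)_+.$$
The run is *accepted* if an estimate of $V(J)$ with error at most $\zeta$ is at most $2\zeta$. Single items have $V=0$.

Each of the rounds $r=1,\dots,R$ has three steps.

1. **Segment.** Cut the list into *parts* from left to right. Extend each part one item at a time until the next extension is rejected.
2. **Pin.** Pin each part afresh. Replace it by one item whose value is $Z_J$ and whose territory is the union of its territories.
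3. **Group** (skipped in round $R$). Delete the items whose positions are $u$ or $u+1$ modulo $G$, for a uniform $u$. Merge each remaining run into one item, keeping all its values.

The output is a sampler. It draws the final summary from its estimated law and then undoes the rounds. Given $Z_J$, it copies the pinned items and draws each other item independently from the estimated law of $U_i$ given $Z_J$. Deleted territories receive a fixed letter.

**Proposition 2.** There is $L$, depending only on $\beta$, $\varepsilon$ and the alphabet size, with the following property. Given access to all marginals of $P$ on at most $L$ coordinates, each within total variation $\zeta/10$, recursive pinning runs in time $O(n^3)$ and outputs $\hat Q$ with $\mathbb E\,\mathsf W(P,\hat Q)=O(\varepsilon)$.

Conditioning on random coordinates comes from [14, 15]. The contexts are a weighted version of the short-memory argument of [16], and our couplings are sequential, as in [17]. The main difficulty is that each of about $\beta/\theta^2$ rounds may introduce an error $\theta$, so the errors cannot simply be added. We show that, for each coordinate, this error has to be paid in at most $1+1/\mu$ rounds.

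**Theorem 3.** Under Assumption 3, accuracy $\varepsilon$ is achievable with $N\le C\log(2n)$ copies, nonadaptive single-site measurements and time $Cn^3$, where $C=C(d,\beta,\varepsilon)$. The output is an efficiently samplable mixture of products of blocks of bounded size.

The constant $C$ given by our proof is of tower type. The proof also yields a structural statement.

**Corollary 1.** There are $L'$ and $\eta>0$, depending only on $d,\beta,\varepsilon$, such that two states satisfying Assumption 3 are within $\mathsf W$-distance $\varepsilon$ whenever all their marginals on at most $L'$ sites are within trace distance $\eta$.

### 3.5 Comparison of the guarantees

| Class of states | Copies | Source |
|---|---|---|
| Gibbs, with a transportation cost inequality | $\mathrm{poly}(1/\varepsilon,\log n)$ | [1] |
| Commuting Gibbs, with decay | $\mathrm{polylog}(n)$ for fixed $\varepsilon$ | [3] |
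| Matrix product states, in trace distance | $\mathrm{poly}(n)$ | [4] |
| Line, with decay | $\exp(\varepsilon^{-O(1)})$ | Theorem 1 |
| Plane, with decay and an area law | independent of $n$ | Theorem 1 |
| Gapped chains | $\varepsilon^{-O(1)}$ | Theorem 2 |
| Line, with an area law only | $O(\log n)$ for fixed $\varepsilon$ | Theorem 3 |

## 4 Impossibility result

**Theorem 4.** The following bounds hold for qubits and arbitrary measurements.

(a) For small $\varepsilon$ and $n\ge1/\varepsilon$, accuracy $\varepsilon$ on the line requires $2^{\Omega(1/\varepsilon)}$ copies, even if all sets at distance at least 3 are exactly uncorrelated.

(b) Under Assumption 3 with $\beta\le n/8-2$, accuracy $\varepsilon<1/16$ requires more than $\lfloor e^\beta\rfloor/2$ copies.

(c) Under Assumption 2 alone, accuracy $\varepsilon<1/16$ requires $e^{\Omega(\sqrt n)}$ copies.

By (a), the bound of Theorem 1 on the line is optimal up to the power of $1/\varepsilon$ in the exponent. By (b), a logarithmic violation of the area law can already force polynomially many copies. By (c), Theorem 3 has no planar analogue.

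## 5 Conclusions and future works

On the line, either decay of correlations or an area law makes a state learnable from few copies. In the plane the two together suffice, and the area law alone does not.

Several questions remain. Our carpet needs the entropy of a cube to be linear in its side, so higher dimensions and planar states without an area law call for another argument. We have also bypassed the transportation cost inequalities conjectured in [1], without proving them. Lastly, the constant in Theorem 3 is far above the lower bound of Theorem 4(b).

# Supplementary material

We prove the upper bounds with accuracy $O(\varepsilon)$. The stated results follow by rescaling $\varepsilon$.

## A Proofs of results in Section 3.1

**Proof of Lemma 2.** Let $X=\rho_{BA}-\rho_B\otimes\rho_A$, and let $\Pi$ be a projector of rank $r$ on $B$. In an orthonormal basis of its range, $\Pi X\Pi=\sum_{u,v}|u\rangle\langle v|\otimes X_{uv}$. Each block satisfies
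$$\|X_{uv}\|_1=\sup_{\|Y\|\le1}|\mathrm{tr}\,X(|v\rangle\langle u|\otimes Y)|\le\mathrm{Cor}(B:A).$$
Hence $\|\Pi X\Pi\|_1\le r^2c_0\ell^De^{-h\ell/\xi}$.

If $D=1$, take $\Pi$ to be the identity. Then $r=d^\ell$, and $\|X\|_1\le c_0\ell e^{-2\ell}\le\varepsilon$.

If $D=2$, let $\Pi$ project onto the eigenvalues of $\rho_B$ that are at least $e^{-\alpha\ell/\varepsilon^2}$. Then $r\le e^{\alpha\ell/\varepsilon^2}$. Markov's inequality for the negative logarithm of the eigenvalue gives $\mathrm{tr}\,\Pi\rho_B\ge1-\varepsilon^2$. By the gentle measurement lemma, compression by $\Pi$ changes each of $\rho_{BA}$ and $\rho_B\otimes\rho_A$ by at most $2\varepsilon$. Thus $\|X\|_1\le4\varepsilon+c_0\ell^2e^{-3\ell}\le5\varepsilon$. ∎

**Proof of Theorem 1.** Suppose $m>\ell_*/\varepsilon$. The fraction of unselected sites is at most
$$D\ell_*/m+(1-s^{-D})^J\le3\varepsilon,$$
so resetting them costs $O(\varepsilon)$.

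List the selected cubes $B_1,B_2,\dots$ by decreasing size. The cell with center $B_j$ meets no earlier cube. Lemma 2 therefore applies to $B_j$ and $A=B_{<j}$. Define
$$\tau_j=\rho_{B_{\le j}}\otimes\bigotimes_{i>j}\rho_{B_i},$$
with the unselected sites maximally mixed. Then $\mathrm{tr}_{B_j}(\tau_j-\tau_{j-1})=0$ and $\|\tau_j-\tau_{j-1}\|_1\le5\varepsilon$. Summing the bounds of Lemma 1 gives
$$\mathsf W(\rho,\tau_0)=O(\varepsilon).\tag{3}$$
If $m\le\ell_*/\varepsilon$, then (3) is trivial.

In both cases every selected cube has at most $b=(\ell_*/\varepsilon)^D$ sites. With $N=e^{O(b)}$, tomography of each cube has expected error at most $\varepsilon$. Inequality (2) and linearity of expectation finish the error bound.

On the line $s$ is a constant, so $b=\varepsilon^{-O(1)}$. In the plane $s=O(\varepsilon^{-2})$, so $b=\exp(\varepsilon^{-O(1)})$. ∎

## B Proofs of results in Section 3.2

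We use three known facts.

- At every cut of a gapped chain, the largest $\chi=\delta^{-O(1)}$ squared Schmidt coefficients sum to at least $1-\delta$, for $\delta\le1/2$ [18].
- A pure state with this property at each of its $t$ cuts is within squared Euclidean distance $2t\delta$ of a matrix product vector of bond dimension $\chi$ [19, Lemma 1].
- Given $M$ hypothesis states, one of which is within trace distance $\varepsilon$ of an unknown state, $\mathrm{poly}(\log M,1/\varepsilon)$ copies suffice to select one within distance $O(\varepsilon)$, with probability $1-\varepsilon$ [20].

**Proof of Theorem 2.** Assumption 1 holds by [8], so (3) holds with intervals of length $\ell\le\varepsilon^{-O(1)}$. Fix such an interval $B$, and regard its left and right exteriors as single sites. Apply the first two facts with $\delta=\varepsilon^2/(\ell+1)$, and normalize the resulting vector. Each exterior site can be compressed to dimension $\chi$ without changing the marginal on $B$.

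Thus $\rho_B$ is within $O(\varepsilon)$ of a marginal of a matrix product state on $\ell+2$ sites, with all dimensions $\varepsilon^{-O(1)}$. In canonical form this state is a composition of $\ell+2$ isometries. Covering each isometry to within $\varepsilon/(\ell+2)$ in operator norm gives an $O(\varepsilon)$-net of these marginals, of size $\exp(\varepsilon^{-O(1)})$.

Run hypothesis selection over this net. The intervals are disjoint, so the same copies serve all of them. Each expected error is $O(\varepsilon)$, and (2) completes the proof. ∎

## C Proofs of results in Section 3.3

We use the Alicki–Fannes–Winter inequality [21]. If two states on $BA$ are at trace distance $\delta$ and $B$ has $b$ sites, their values of $S(B|A)$ differ by at most
$$f_b(\delta)=2\delta b\log d+(1+\delta)\log(1+\delta)-\delta\log\delta.$$
This function is increasing and concave, and vanishes at zero.

**Proof of Proposition 1.**

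*Construction.* Let $s=\lceil1/\varepsilon\rceil$, $j_*=\lceil s\beta/\varepsilon^2\rceil$ and $m_0=1$. Given $m_j$, put $b=(s-1)m_j$ and choose integers $K_j,M_j$ with
$$f_b\big(\kappa^b\sqrt{\beta/K_j}\big)\le\varepsilon^2,\qquad M_j\ge(\beta+K_jb\log|\Sigma|)/\varepsilon^2.$$
Set $m_{j+1}=sM_jm_j$ and $w_*=m_{j_*}$.

Draw $j$ uniformly from $\{0,\dots,j_*-1\}$ and write $M=M_j$. Windows have length $m_{j+1}$. Each consists of $g_1,B_1,\dots,g_M,B_M$ in this order, where $|g_i|=m_j$ and $|B_i|=b$. In each window, draw $k$ uniformly from $\{0,\dots,K_j-1\}$ and then $k$ independent uniform indices. The corresponding $B_i$ are the measured sites. The remaining $B_i$, indexed by $\mathcal U$, are the blocks.

*Choice of scale.* Let $\gamma_i=\Phi(g_i)-\Phi(\text{window})$, and let $\phi_j$ be the average of $\Phi$ over the aligned intervals of length $m_j$. Every such interval has $\Phi$ at least that of its window, and the $g_i$ are a fraction $1/s$ of these intervals. So the average of $\gamma_i$ is at most $s(\phi_j-\phi_{j+1})$. Its expectation over $j$ is at most $s\beta/j_*\le\varepsilon^2$.

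Fix a window with left exterior $A$, right exterior $C$ and outcome $Z$. Let $A'$ be the sites between $A$ and $g_i$, and let $F$ be all sites to the right of $g_i$. Strong subadditivity gives
$$I(B_i:B_{<i}|A)\le I(F:A'|A)=\Phi(g_i)-I(F:A)\le\gamma_i.\tag{4}$$

*Replacing $A$ by the outcome.* Let $Y_i$ be the outcome of measuring $B_i$. Since $I(Y_1,\dots,Y_M:A)\le\beta$, the chain rule along the random indices gives $\mathbb E\,I(Y_i:A|Z)\le\beta/K_j$ for uniform $i$. For $i\in\mathcal U$, inequality (1) and Pinsker's inequality give
$$\mathbb E_z\|\rho^z_{B_iA}-\rho^z_{B_i}\otimes\rho^z_A\|_1\le\kappa^b\sqrt{2I(Y_i:A|Z)}.$$
Applying the continuity bound to these two states and using concavity, we obtain
$$\mathbb E\big[\mathbf 1\{i\in\mathcal U\}\,I(B_i:A|Z)\big]\le\varepsilon^2.\tag{5}$$

For $i\in\mathcal U$, put $e_i=I(B_i:B_{\mathcal U,<i}AC\mid Z)$. Then
$$\sum_{i\in\mathcal U}e_i=\sum_{i\in\mathcal U}S(B_i|Z)-S(B_{\mathcal U}|ACZ).$$
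We have $I(B_{\mathcal U}:C|A)\le\beta$. Since $Z$ is classical, also $I(B_{\mathcal U}:Z|AC)\le H(Z)$. Together with (4), these give
$$S(B_{\mathcal U}|ACZ)\ge S(B_{\mathcal U}|A)-\beta-H(Z)\ge\sum_{i\in\mathcal U}\big(S(B_i|AZ)-\gamma_i\big)-\varepsilon^2M.$$
By (5), the average of $M^{-1}\sum_ie_i$ over windows has expectation at most $3\varepsilon^2$.

*Telescoping.* Resetting the sites outside the blocks costs $O(\varepsilon)$. Number all blocks from left to right, and let $t(i)$ be the window of block $i$. Define
$$\tau_i=\sum_xP(x)\,\rho^x_{B_{\le i}}\otimes\bigotimes_{i'>i}\rho_{B_{i'}}^{x_{t(i')}},$$
where $\rho^x$ is conditioned on the outcomes of all windows. Then $\tau_0=\mathcal R(P)$, the last $\tau_i$ is the reset state, and $\mathrm{tr}_{B_i}(\tau_i-\tau_{i-1})=0$.

The outcomes and blocks of other windows are obtained from $AC$ by a channel. Pinsker's inequality and data processing therefore give $\|\tau_i-\tau_{i-1}\|_1\le\sqrt{2e_i}$. By Lemma 1 and Jensen's inequality, the total expected cost is at most $\sqrt6\,\varepsilon$. ∎

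## D Proofs of results in Section 3.4

The quantity $\Delta$ does not increase when its second argument is replaced by a function of that argument and the conditioning variable. It also satisfies
$$\Delta(A;B,B'|C)\le\Delta(A;B|C)+\Delta(A;B'|B,C),\qquad\Delta(A;B|C)\le\sqrt{I(A;B|C)/2}.$$

The *hull* of a run $J$ is the smallest interval containing its territories. Let $O_J$ denote the coordinates of $X$ outside the hull. Applying the chain rule at the two ends gives $I(U_J;O_J)\le2\beta$. Write $Z=Z_J$, let $Z_i^-$ and $Z_i^+$ be the pinned values strictly to the left and right of $i$, and put
$$\Delta_i^*=\Delta(U_i;U_{\prec i},O_J\mid Z).$$
Information quantities are evaluated for fixed indices and then averaged over the indices.

**Lemma 3.** For every run $J$, with $i\sim p$ independent of the pins:

(a) $\mathbb E\,\Delta(U_i;O_J|Z)\le\zeta$.

(b) $\mathbb E[\mathbf 1\{i\text{ unpinned}\}\Delta(U_i;Z|Z_i^\pm)]\le\zeta^2/q$.

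(c) $\mathbb E(\Delta_i^*-\theta)_+\le V(J)+\zeta$.

**Proof.** Let $i_0,i_1,\dots$ be independent draws from $p$.

(a) The chain rule gives $\sum_k\mathbb E\,I(U_{i_{k+1}};O_J|U_{i_1},\dots,U_{i_k})\le2\beta$. Each value of $k$ has probability at most $1/k_0$. The expectation in (a) is thus at most $\sqrt{\beta/k_0}\le\zeta$.

(b) Let $h_j=\mathbb E\,H(U_{i_0}|U_{i_1},\dots,U_{i_j})$, which is nonincreasing in $j$. Sort $i_0,\dots,i_k$ from left to right, breaking ties at random. Expanding their joint entropy in the original order and in the sorted order gives
$$\sum_{j=0}^kh_j=(k+1)\,\mathbb E\,H(U_{i_0}\mid\text{pins sorted before }i_0).$$
It follows that
$$\mathbb E\,I(U_{i_0};Z\mid\text{pins sorted before }i_0)=\frac1{k+1}\sum_{j<k}(j+1)(h_j-h_{j+1}).$$
Average over $k$, using $\sum_{k>j}1/(k(k+1))=1/(j+1)$. The result is at most $h_0/\lambda\le(\log q)/\lambda\le\zeta^4/q^2$. If $i_0$ is unpinned, the conditioning variable is $Z_{i_0}^-$. Pinsker's inequality proves the claim for the left side, and the right side is symmetric.

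(c) Let $I_i=I(U_i;U_{\prec i},O_J|U_{C_i},Z)$, so that
$$\Delta_i^*\le\Delta(U_i;U_{C_i}|Z)+\sqrt{I_i/2}.$$
Suppose $i$ is inserted into the cell $Q$, and let $Z^Q$ be the pinned values in $Q$. All variables in $I_i$ other than $U_i$, $U_{C_i}$ and $Z^Q$ are functions of $O_Q$. Hence $I_i\le I(U_i;O_Q|U_{C_i},Z^Q)$. By the chain rule, these terms sum to at most $2\beta$ over all insertions into $Q$.

The first $t$ insertions use at most $1+4t/K$ cells. Numbering the items in the order $\prec$, we get $\sum_{i\le t}I_i\le2\beta(1+4t/K)$. Pinned items have $I_i=0$. Summation by parts now gives
$$\sum_ip_iI_i\le2\beta(p_*+4/K),$$
where $p_*$ is the largest weight of an unpinned item, or zero if there is none. Finally, $\mathbb Ep_*^2\le\sum_ip_i^2(1-p_i)^{k_0}\le1/k_0$. So $\mathbb E\sqrt{I_i/2}\le\zeta$ by the choice of $k_0$ and $K$. ∎

**Lemma 4.** Suppose all tests have error at most $\zeta$. At the start of round $r$, every gap $g$ between consecutive territories has $\Phi(g)\le\beta-(r-1)\theta^2$. Round $R$ produces at most one part.

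**Proof.** The gap bound holds for $r=1$. Assume it for $r$, and consider a run $J$ with $\Phi(\mathrm{hull}\,J)>\beta-r\theta^2$. Let $A$ be the coordinates to the left of the hull. Every gap $g$ inside $J$ satisfies
$$I(X_{<g};X_{>g}|A)=\Phi(g)-I(A;X_{>g})\le\Phi(g)-\Phi(\mathrm{hull}\,J)\le\theta^2.$$
Using the gaps on both sides of $i$, we get $I(U_i;U_{J\setminus i}|A)\le2\theta^2$. For unpinned $i$, it follows that
$$\Delta(U_i;U_{C_i}|Z)\le\Delta(U_i;A|Z)+\theta.$$
For pinned $i$ the left side is zero. By Lemma 3(a), $V(J)\le\zeta$, so $J$ is accepted.

Every rejected run therefore has a hull with $\Phi\le\beta-r\theta^2$. Each new gap contains two consecutive parts, and hence the hull of a rejected run. This proves the gap bound for $r+1$. Since $\beta-R\theta^2<0$, no run is rejected in round $R$. ∎

**Proof of Proposition 2.**

*Step 1: estimation errors.* The size of $S_i$ grows by a factor at most $Gk_1$ per round. So the number $L$ of coordinates in any marginal used is bounded independently of $n$.

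If two joint laws are within total variation $\eta$, their conditional laws are within $2\eta$ on average. Their values of $\Delta$ then differ by at most $5\eta$. Take $\eta=\zeta/10$, and estimate each $V(J)$ from $O(\zeta^{-2}\log(nR/\varepsilon))$ random choices of $i$ and the pins. There are at most $nR$ tests, and with probability $1-\varepsilon$ all have error at most $\zeta$. The time bound follows. The failure event contributes at most $\varepsilon$, so below we count only rounds whose tests are accurate.

Let $Q^*$ be the sampler that uses the true marginals. Every item and summary that it generates has its true law. Couple it with $\hat Q$ from the top down. The items above a given coordinate diverge with probability at most $(2R+1)\eta=O(\varepsilon)$. It remains to compare $Q^*$ with $P$.

*Step 2: the coupling.* Fix the choices of the algorithm. We couple $X\sim P$ with $\tilde X\sim Q^*$, giving both the same final summary. Reveal the true values of the surviving items from round $R$ down to round 1, one part at a time, in the order $\prec$ within each part.

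When an unpinned $i\in J$ is reached, the true values revealed so far include $Z_J$ and are a function of $(Z_J,U_{\prec i},O_J)$. Given the history, draw

- $U_i$ from its true conditional law;
- $U_i'$ from $P(U_i\in\cdot\mid Z_J)$, maximally coupled to $U_i$;
- $\tilde U_i$ from $P(U_i\in\cdot\mid Z_J=\tilde Z_J)$, maximally coupled to $U_i'$.

Both sequences have the correct laws, and $\Pr(U_i'\ne U_i)\le\Delta_i^*$.

*Step 3: labels above one coordinate.* Fix a surviving coordinate $x$. Index by $a=1,\dots,b$, in increasing order, the rounds in which the item whose territory contains $x$ is unpinned. If $b=0$, then $X_x$ belongs to the final summary and $\tilde X_x=X_x$. Otherwise, write $U_a,Z_a,O_a,\Delta_a^*$ for the objects attached to that item in these rounds.

In each round, partition $\mathbb R^q$ by a grid of mesh $\zeta/q$ with an independent uniform shift. Two probability vectors in the same grid cell are within total variation $\zeta$. Two vectors at total variation $t$ are separated with probability at most $2qt/\zeta$. Fix the shifts for now, and let the *label* $W_a$ be the grid cell of $P(U_a\in\cdot\mid Z_a)$. Put $W=(W_1,\dots,W_b)$.

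Pinned values are retained from one round to the next. Hence $X_x$ is a function of $U_1$, the label $W_{a-1}$ is a function of $U_a$, and $W_b$ is a function of the final summary. The same functions give $\tilde X_x$ and the labels $\tilde W_a$ of the generated sequence. Let $W_{a-1}'$ be the label computed from $U_a'$.

We have $\tilde W_b=W_b$ and $\Pr(\tilde W_a=W_a,\ \tilde U_a\ne U_a')\le\zeta$. Downward induction on $a$ gives
$$\Pr(\tilde X_x\ne X_x)\le b\zeta+\Delta_1^*+\Pr(\exists a\ge2:W_{a-1}'\ne W_{a-1}).\tag{6}$$

*Step 4: the labels rarely take unlikely values.* Call a value of $W_{\ge a}$ *common* if its probability is at least $\mu$. Let $\nu$ be the probability that $W$ is not common.

Define $W_a^\pm$ in the same way as $W_a$, but using only the pins on one side of the item. Then $W^-$ is a function of $X_{<x}$ and $W^+$ is a function of $X_{>x}$, so $I(W^-;W^+)\le\beta$. Put $\eta^\pm=\sum_a\Pr(W_a^\pm\ne W_a)$.

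Let $\mathcal E$ be the event that $W^-=W^+=w$ for some $w$ with $\Pr(W^+=w)\le2\mu$. Under the product of the two marginals, $\mathcal E$ has probability at most $2\mu$. Data processing gives $\Pr(\mathcal E)\log\frac1{2\mu}\le\beta+\log2$, so $\Pr(\mathcal E)\le\varepsilon$.

An uncommon $w$ with $\Pr(W^+=w)>2\mu$ satisfies $\Pr(W=w)\le\Pr(W^+=w)-\Pr(W=w)$. Such values have total probability at most $\eta^+$. Therefore
$$\nu\le\varepsilon+\eta^-+2\eta^+.\tag{7}$$

*Step 5: few rounds matter.* The common values form a tree, in which the parent of a value of $W_{\ge a-1}$ is its restriction to $W_{\ge a}$. The leaves are disjoint events of probability at least $\mu$. So there are at most $1/\mu$ *branching* indices $a$, at which some common value of $W_{\ge a}$ has two common children. For these indices we use $\Pr(W_{a-1}'\ne W_{a-1})\le\Delta_a^*$.

Suppose that $a$ is not branching, $W$ is common, and $W_{a-1}'\ne W_{a-1}$. Then $W_{\ge a}$ is common and $(W_{a-1}',W_{\ge a})$ is not. The variable $W_{\ge a}$ is revealed before $U_a$ and is a function of $(Z_a,O_a)$. Hence the laws of $(W_{a-1}',W_{\ge a})$ and $W_{\ge a-1}$ are within total variation $\Delta(U_a;O_a|Z_a)$. The event in question thus has probability at most
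$$\Pr(W_{\ge a}\text{ common},\ W_{\ge a-1}\text{ not common})+\Delta(U_a;O_a|Z_a).$$
The events in the first term are disjoint for different $a$, and their probabilities sum to at most $\nu$. Adding the probability that $W$ is not common, (6) becomes
$$\Pr(\tilde X_x\ne X_x)\le2\nu+\theta\Big(1+\frac1\mu\Big)+\sum_{a=1}^b\Big[\zeta+\Delta(U_a;O_a|Z_a)+(\Delta_a^*-\theta)_+\Big].\tag{8}$$

*Step 6: averaging.* Substitute (7) into (8), and average over a uniform $x$, the shifts and the choices of the algorithm. All summands are nonnegative, so we may drop the requirement that $x$ survive later rounds.

Given that $x$ lies in a part $J$, its item has law $p$, and the pins of $J$ are fresh. Every part has $V(J)\le3\zeta$. By Lemma 3, each round contributes at most $6\zeta$ to the sum in (8) and at most $2\zeta$ to each of $\eta^\pm$. Each round also deletes an expected fraction at most $2/G\le2\zeta$ of the coordinates. Since $R\zeta=\varepsilon$ and $\theta/\mu=\varepsilon$, the total is $O(\varepsilon)$. ∎

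**Proof of Theorem 3.** If $n\le w_*/\varepsilon$, perform tomography of the whole line. Otherwise reset and ignore fewer than $w_*$ final sites, at cost $O(\varepsilon)$, so that $w_*$ divides the remaining length. Make the random choices of Proposition 1.

The sequence $P$ has $\Phi\le\beta$ and alphabet size at most $|\Sigma|^{w_*}$. Take $L$ from Proposition 2. For any fixed $\eta'>0$, Hoeffding's inequality and a union bound show that $O(\log(2n))$ copies estimate all outcome distributions on at most $Lw_*$ sites to within $\eta'$, with probability $1-\varepsilon$. Choose $\eta'\le\zeta/10$ small enough that tomography of every window also has error at most $\varepsilon$.

Define $\hat{\mathcal R}$ from the estimated window states. For every block $B$ in window $t$, the conditional states satisfy $\mathbb E\|\rho_B^{X_t}-\hat\rho_B^{X_t}\|_1\le2\varepsilon$. Let $\hat Q$ be the output of Proposition 2. By (2) and convexity,
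$$\mathsf W(\mathcal R(P),\hat{\mathcal R}(P))\le2\varepsilon,\qquad\mathsf W(\hat{\mathcal R}(P),\hat{\mathcal R}(\hat Q))\le2\,\mathsf W(P,\hat Q).$$
Propositions 1 and 2 now show that $\hat\rho=\hat{\mathcal R}(\hat Q)$ has accuracy $O(\varepsilon)$. ∎

**Proof of Corollary 1.** The preceding proof uses the data only through sufficiently accurate outcome distributions on a bounded number of sites. Give the algorithm the exact distributions of the first state. For suitable $L'$ and $\eta$ they are sufficiently accurate for both states. The output is then close to both in expectation, and the triangle inequality applies. ∎

## E Proofs of results in Section 4

**Proof of Theorem 4.** All states below are diagonal, so their copies are equivalent to classical samples. By Lemma 1 we may also dephase the output.

(a) Let $\ell$ be the largest even integer below $1/(8\varepsilon)$. Use $\lfloor n/\ell\rfloor$ independent blocks of length $\ell$, and fix the remaining bits. For each block, choose an independent uniformly random function $\varphi:\{0,1\}^{\ell/2}\to\{0,1\}$. The block is uniform over strings whose odd-position bits have parity equal to $\varphi$ of the even-position bits.

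Any marginal of a block that omits an odd position is uniform. If $\mathrm{dist}(A,B)\ge3$, then $A\cup B$ omits an odd position in every block meeting both sets. Hence $A$ and $B$ are independent.

Suppose $N\le2^{\ell/2}/4$. Call a block of a string *bad* if it violates its constraint or its even-position bits occurred in that block of a sample. The number of bad blocks is 1-Lipschitz in Hamming distance. Under the true distribution, each block is bad with probability at most $1/4$. Under the output, it is bad with expected probability at least $1/2$, because unseen values of $\varphi$ are uniform given the data. Therefore
$$\mathbb E\,\mathsf W\ge\frac{\lfloor n/\ell\rfloor}{4n}\ge\frac1{8\ell}>\varepsilon.$$

(b) Let $\rho$ be the uniform mixture of $M=\lfloor e^\beta\rfloor\le e^{n/8}/4$ independent random strings. Its information across every cut is at most $\log M\le\beta$. Suppose $N\le M/2$, and reveal the index of each sample.

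Let $f(y)$ be the normalized Hamming distance from $y$ to the set of unseen strings, capped at $1/4$. Its mean under $\rho$ is at most $1/8$. The output is independent of the unseen strings. By Hoeffding's inequality, a string drawn from it is within $1/4$ of an unseen string with probability at most $Me^{-n/8}\le1/4$. So the expected mean of $f$ under the output is at least $3/16$, and $\mathbb E\,\mathsf W\ge1/16$.

(c) Use the mixture in (b) with strings of length $m=\sqrt n$ and $M=\lfloor e^{m/8}/4\rfloor$, and copy the chosen string into every column. A square of side $\ell$ is determined by $\ell$ bits, so Assumption 2 holds. Apply the argument of (b) to the average of $f$ over the columns. It gives $\mathbb E\,\mathsf W\ge1/16$ whenever $N\le M/2$. ∎
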